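# Dimension-free symmetrization and Nemirovski's inequality under physical dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_n$ be functions of independent innovations, with values in a separable Banach space and finite moments of order $q\ge1$. We bound the $\mathcal L_q$-norm of their centered sum by Rademacher averages of the coupled differences that define physical dependence. Lag $m$ receives a weight of order $\ln(2+|m|)$. The bound has no remainder, needs no stationarity, and has constants that do not depend on the space. When the dimension is unrestricted the order of the weight is optimal, even for stationary sequences in the maximum norm. A second symmetrization, with skewed multipliers, needs no weights. It yields Nemirovski's inequality for every $q\ge1$, for vectors in $\mathbb R^p$ and for symmetric $p\times p$ matrices, with the factor $\sqrt{\ln p+q}$ and with the norm outside the sum of squared differences. It also yields a dimension-free entropy bound, equal to Dudley's up to the square root of a logarithm in the integrand.

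## 1 Introduction

This paper gives a symmetrization inequality and an $\mathcal L_q$-maximal inequality for sums of dependent random vectors. Write $S_n:=\sum_{t=1}^n(x_t-\mathbb Ex_t)$ and $\bar x_n:=S_n/n$, and let $\{r_t\}$ be Rademacher variables independent of everything else. If the $x_t$ are independent, with independent copies $x_t'$, then in any norm
$$
\|S_n\|_q\le\Big\|\sum_{t=1}^nr_t(x_t-x_t')\Big\|_q. \tag{1.1}
$$
For zero mean vectors in $\mathbb R^p$ with $p\ge e^{q-1}$, this leads to the inequality of Nemirovski (2000) (see Bühlmann and van de Geer, 2011, Chapter 14):
$$
\mathbb E\max_i|\bar x_{i,n}|^q\le\Big(\frac{8\ln(2p)}n\Big)^{q/2}\,\mathbb E\Big(\max_i\frac1n\sum_{t=1}^nx_{i,t}^2\Big)^{q/2}. \tag{1.2}
$$
Neither inequality has a remainder, and both ask only for moments of order $q$.

Hill (2025a) asks for a version of (1.2) under dependence. Since symmetrization does not appear to be available, he works with truncation, block multipliers and Gaussian approximation. Hill (2025b) treats (1.1) in the same way. The resulting bounds have remainders that depend on $p$ and on Kolmogorov distances.

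We show that both inequalities extend without a remainder. Let $x_t=g_t(\epsilon_t,\epsilon_{t-1},\dots)$ with independent innovations $\epsilon_j$. Let $\Delta_t(m)$ be the change in $x_t$ when $\epsilon_{t-m}$ is replaced by an independent copy, as in Wu (2005). For every $q\ge1$, in every separable Banach space,
$$
\|S_n\|_q\le6\sum_{m\ge0}\ln(m+2)\Big\|\sum_{t=1}^nr_t\Delta_t(m)\Big\|_q. \tag{1.3}
$$
The signs on the right are independent over $t$ and independent of the data. Conditional tools such as chaining and contraction therefore apply as they do under independence. No weight of smaller order than $\ln m$ makes (1.3) true in all dimensions.

For the maximal inequality no weight is needed. With $L:=2\ln(2p)+(q\vee2)$, we prove
$$
\Big\|\max_i|\bar x_{i,n}|\Big\|_q\le\pi\sqrt{\frac Ln}\;\sum_{m\ge0}\Big\|\max_i\Big(\frac1n\sum_{t=1}^n\Delta_{i,t}(m)^2\Big)^{1/2}\Big\|_q. \tag{1.4}
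$$
Under independence only $m=0$ contributes, and (1.3) and (1.4) return (1.1) and (1.2) up to constants. The right sides concern the coupled differences, so they depend on the chosen representation, as all physical dependence bounds do (cf. Doukhan and Truquet, 2026).

Earlier work gives weaker forms of (1.4). Martingale inequalities in smooth spaces (Pinelis, 1994), used for time series by Zhang and Wu (2017), place the maximum over $i$ inside the average over $t$. That can cost a polynomial factor for sparse or heavy-tailed coordinates. The Efron–Stein moment inequalities of Boucheron et al. (2005), and their matrix versions in Paulin, Mackey and Tropp (2016), keep the maximum outside. To absorb the dimension, however, they need moments of order $\ln p$ on the right.

The closest relatives of (1.3) come from Banach space theory. Pisier (1986) symmetrized any function of $N$ random signs at the price of a factor $\ln N$, and Talagrand (1993) showed that the factor is necessary. Eskenazis and Ivanisvili (2020) replaced $N$ by the degree of the function, which covers finite memory. Ivanisvili, van Handel and Volberg (2020) removed the factor in spaces of finite cotype. They also gave an inequality with biased multipliers that holds in every space. In the maximum norm that inequality can lose a factor $\ln n$, even for independent summands.

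Our proofs start from their interpolation formula (see also Chatterjee, 2008) and add two ideas. For (1.3), each observation follows its own interpolation path, and a bounded change of measure realizes all the paths on a single sample. For (1.4), we symmetrize only the positive parts of the differences, so that only the light tail of a biased sign matters. Passing to positive parts is familiar from the entropy method of Boucheron et al. (2005).

Section 2 contains the main results and Section 3 gives examples. Section 4 concludes, and the remaining proofs are in the appendix.

We write $|\cdot|$ for the norm of the state space and $\|Y\|_q:=(\mathbb E|Y|^q)^{1/q}$. Vectors carry the maximum norm and symmetric matrices the spectral norm, so vectors may be viewed as diagonal matrices. The Euclidean norm is $|\cdot|_2$. For a symmetric matrix, $A_+$ is the positive part and $\lambda_{\max}(A)$ the largest eigenvalue. $K$ is a universal constant that may change from line to line, and $K_q$ depends only on $q$.

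## 2 Symmetrization and $\mathcal L_q$-maximal inequalities

We allow dependence on future as well as past innovations.

**Assumption 1.** The variables $\epsilon=\{\epsilon_j\}_{j\in\mathbb Z}$ are independent. For $t=1,\dots,n$, $x_t=g_t(\epsilon)$ takes values in a separable Banach space and $\|x_t\|_q<\infty$, where $1\le q<\infty$.

Let $\epsilon'$ be an independent copy of $\epsilon$. For $f=f(\epsilon)$, let $\nabla_jf$ be $f$ minus the value obtained when $\epsilon_j$ is replaced by $\epsilon_j'$. Put $\Delta_t(m):=\nabla_{t-m}x_t$ for $m\in\mathbb Z$. The sequence is *causal* if $\Delta_t(m)=0$ for $m<0$.

The proof of (1.1) exchanges each observation with its copy. We exchange innovations instead. Fix a finite $J\subset\mathbb Z$. For $\sigma\in\{0,1\}^J$, let $(\epsilon^\sigma,\epsilon'^\sigma)$ be the pair obtained by exchanging $\epsilon_j$ and $\epsilon_j'$ wherever $\sigma_j=1$. It has the law of $(\epsilon,\epsilon')$ for each $\sigma$. A superscript $\sigma$ on $\nabla_jf$ or $\Delta_t(m)$ means evaluation at this pair.

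For $j\in J$, let $D_jf(\sigma)$ be the value of $f(\epsilon^\sigma)$ at $\sigma_j=0$ minus its value at $\sigma_j=1$. It does not depend on $\sigma_j$, and
$$
\nabla_j^\sigma f=(1-2\sigma_j)D_jf(\sigma). \tag{2.1}
$$

Define $Mf:=2^{-|J|}\sum_\sigma f(\epsilon^\sigma)$ and $\mathbb E_Jf:=\mathbb E[f\mid\epsilon_j,\ j\notin J]$. Let $\mathbf 1$ denote the exchange of all of $J$. This exchange leaves $Mf$ unchanged, and $\mathbb E_Jf=\mathbb E[f(\epsilon^{\mathbf 1})\mid\epsilon]$. Hence
$$
\|f-\mathbb E_Jf\|_q\le\|f(\epsilon)-f(\epsilon^{\mathbf 1})\|_q\le2\|f-Mf\|_q. \tag{2.2}
$$
As $J\uparrow\mathbb Z$, $\mathbb E_Jf\to\mathbb Ef$ in $\mathcal L_q$, by backward martingale convergence and the zero–one law. It is therefore enough to bound $f-Mf$ uniformly in $J$.

### 2.1 Rademacher multipliers

Define
$$
R_q(m):=\Big\|\sum_{t=1}^nr_t\Delta_t(m)\Big\|_q.
$$

**Theorem 2.1.** *Let Assumption 1 hold. For any positive numbers $\{w_m\}_{m\in\mathbb Z}$ with $w:=\sum_mw_m<1$,*
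$$
\|S_n\|_q\le\frac1{1-w}\sum_{m\in\mathbb Z}\ln\Big(\frac1{w_m}\Big)R_q(m). \tag{2.3}
$$

**Remark 2.1.** Lags with $R_q(m)=0$ can be given arbitrarily small total mass. Under independence, letting $w_0\uparrow1$ gives (1.1) with its constant one. For a causal sequence, $w_m=1/\{2(m+1)(m+2)\}$ gives (1.3). In general $w_m=(2+|m|)^{-2}/4$ gives weights of order $\ln(2+|m|)$. If $0<R:=\sum_mR_q(m)<\infty$, then $w_m=R_q(m)/(2R)$ gives
$$
\|S_n\|_q\le2\sum_mR_q(m)\ln\frac{2R}{R_q(m)}.
$$
The price of symmetrization is thus the entropy of the lag profile.

**Remark 2.2.** If $f$ depends on $\epsilon_1,\dots,\epsilon_N$, take $n=N$, $x_t=f/N$, and $w_m=1/(4N)$ for $|m|<N$. Then (2.3) gives Pisier's inequality up to a constant. The proof uses only that $t\mapsto t-m$ and $m\mapsto t-m$ are injective, so it also applies to random fields on $\mathbb Z^d$.

**Proof.** *Step 1: one path for each observation.* For $u\in[0,1]$ and $j\in J$, put
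$$
a_{t,j}(u):=\frac{(u-w_{t-j})_+}{1-w_{t-j}}\in[0,u].
$$
Hold $(\epsilon,\epsilon')$ fixed. Let $\alpha_j$ be independent Bernoulli$(a_{t,j}(u))$ variables, and set $\sigma_j:=\alpha_j(1-r_j)/2$. Write $\mathbb E_{t,u}$ for expectation over $(\alpha,r)$, and put $h_t(u):=\mathbb E_{t,u}\,g_t(\epsilon^\sigma)$.

Then $h_t(0)=x_t$ and $h_t(1)=Mx_t$. The function $h_t$ is continuous and piecewise polynomial. Since $\sigma_j=1$ with probability $a_{t,j}(u)/2$, for all but finitely many $u$,
$$
-h_t'(u)=\frac12\sum_{j\in J}\frac{\mathcal I_{u>w_{t-j}}}{1-w_{t-j}}\,\mathbb E_{t,u}D_jx_t(\sigma), \tag{2.4}
$$
where $\mathcal I$ denotes an indicator.

*Step 2: a common measure.* For $0<u<1$, let $\mathbb E_u$ denote expectation over $(\alpha,r)$ when the $\alpha_j$ are iid Bernoulli$(u)$. The likelihood ratio of coordinate $k$ is
$$
\Lambda_{t,k}:=\alpha_k\frac{a_{t,k}(u)}u+(1-\alpha_k)\frac{1-a_{t,k}(u)}{1-u}.
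$$
The first fraction is at most one. The second equals $1/(1-u\wedge w_{t-k})$. Therefore
$$
c_{t,j}:=\frac{\alpha_j}{1-w_{t-j}}\prod_{k\in J\setminus\{j\}}\Lambda_{t,k}
\quad\text{satisfies}\quad
0\le c_{t,j}\le\prod_{m}\frac1{1-w_m}\le\frac1{1-w}.
$$
These coefficients depend on $\alpha$ but not on the signs $r$.

The variable $D_jx_t(\sigma)$ does not involve $(\alpha_j,r_j)$. On $\{\alpha_j=1\}$ it equals $r_j\nabla_j^\sigma x_t$, by (2.1). So (2.4) becomes
$$
-h_t'(u)=\frac1{2u}\sum_{j\in J}\mathcal I_{u>w_{t-j}}\,\mathbb E_u\big[c_{t,j}\,r_j\nabla_j^\sigma x_t\big].
$$
Integrate over $u$, sum over $t$, and group the terms by $m=t-j$:
$$
S_n-MS_n=\sum_m\int_{w_m}^1\mathbb E_u\Big[\sum_{t:\,t-m\in J}c_{t,t-m}\,r_{t-m}\,\Delta_t^\sigma(m)\Big]\frac{du}{2u}. \tag{2.5}
$$

*Step 3: contraction.* Given $(\alpha,r)$, the pair $(\epsilon^\sigma,\epsilon'^\sigma)$ has the law of $(\epsilon,\epsilon')$. Hence $\{\Delta_t^\sigma(m)\}_t$ is independent of $(\alpha,r)$ and has the law of $\{\Delta_t(m)\}_t$. For fixed $m$ the signs $r_{t-m}$ are independent over $t$.

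The contraction principle states that multiplying the terms of a Rademacher sum by constants in $[-1,1]$ does not increase its $\mathcal L_q$-norm (Ledoux and Talagrand, 1991, Theorem 4.4). Apply it conditionally on $\alpha$ and the differences. The sum in brackets in (2.5) then has $\mathcal L_q$-norm at most $R_q(m)/(1-w)$. By the Minkowski and Jensen inequalities,
$$
\|S_n-MS_n\|_q\le\frac1{2(1-w)}\sum_m\ln(1/w_m)R_q(m).
$$
Now use (2.2) and let $J\uparrow\mathbb Z$. $\mathcal{QED}$.

The logarithm cannot be improved. The proof, given in the appendix, builds a stationary version of Talagrand's (1993) example.

**Proposition 2.2.** *Fix $q\ge1$ and a nondecreasing sequence $v(m)\ge0$. Suppose that $\|S_n\|_q\le\sum_{m\ge0}v(m)R_q(m)$ for all $n$, all $p$, and all bounded causal sequences $x_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ in $\mathbb R^p$ with iid innovations. Then $\liminf_{m\to\infty}v(m)/\ln m>0$.*

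### 2.2 Skewed multipliers

Applying Hoeffding's inequality to (1.3) would give (1.4) with the weights $\ln(m+2)$. To remove them we change the multipliers. For $0<u\le1/2$, let the $\sigma_j$ now be iid Bernoulli$(u)$, write $\mathbb E_u$ for expectation over $\sigma$, and define
$$
\eta_j:=\frac{u-\sigma_j}{\sqrt{u(1-u)}},\qquad\mu(du):=\frac{du}{\sqrt{u(1-u)}}\ \text{ on }(0,\tfrac12].
$$
The measure $\mu$ has mass $\pi/2$. For small $u$, the lower tail of $\eta_j$ is heavy but its upper tail is light.

**Lemma 2.3.** *a. For any function $f$ with values in the symmetric matrices,*
$$
f-Mf=\int\mathbb E_u\Big[\sum_{j\in J}\eta_j(\nabla_j^\sigma f)_+\Big]\mu(du). \tag{2.6}
$$

*b. For $\theta\ge0$, $\mathbb E_ue^{\theta\eta_j}\le e^{\theta^2/2}$. For fixed positive semidefinite $d\times d$ matrices $A_j$ and any $q\ge1$,*
$$
\Big\|\Big\{\lambda_{\max}\Big(\sum_j\eta_jA_j\Big)\Big\}_+\Big\|_q\le\sqrt{2\ln d+(q\vee2)}\;\Big|\sum_jA_j^2\Big|^{1/2}. \tag{2.7}
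$$

**Proof.** *Claim (a).* The function $h(u):=\mathbb E_uf(\epsilon^\sigma)$ has $h(0)=f$, $h(1/2)=Mf$ and $-h'(u)=\sum_j\mathbb E_uD_jf$. By (2.1), and since $D_jf$ does not involve $\sigma_j$,
$$
\mathbb E_u(D_jf)_+=\mathbb E_u\Big[\frac{1-\sigma_j}{1-u}(\nabla_j^\sigma f)_+\Big],\qquad
\mathbb E_u(-D_jf)_+=\mathbb E_u\Big[\frac{\sigma_j}u(\nabla_j^\sigma f)_+\Big].
$$
Subtracting gives
$$
\mathbb E_uD_jf=\mathbb E_u\Big[\frac{u-\sigma_j}{u(1-u)}(\nabla_j^\sigma f)_+\Big].
$$
Sum over $j$ and integrate.

*Claim (b).* The second derivative of $\theta\mapsto\ln\mathbb E_ue^{\theta(u-\sigma_j)}$ is $u_\theta(1-u_\theta)$, where $u_\theta$ is the tilted probability of $\{\sigma_j=1\}$. For $\theta\ge0$ we have $u_\theta\le u\le1/2$, so this derivative is at most $u(1-u)$. This proves the first assertion.

The eigenvalues of $A_j$ are nonnegative, so $\mathbb E_ue^{\theta\eta_jA_j}\preceq e^{\theta^2A_j^2/2}$ for $\theta\ge0$. Put $Z:=\lambda_{\max}(\sum_j\eta_jA_j)$ and $\nu:=|\sum_jA_j^2|$, and assume $\nu>0$. For independent summands obeying these bounds, Tropp (2012, Corollary 3.7) gives $\mathbb P(Z\ge z)\le de^{-z^2/(2\nu)}$ for $z>0$.

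Thus $Z_+^2/(2\nu)$ is stochastically smaller than $\ln d+Y$, with $Y$ standard exponential. Finally, use $\|Y\|_k\le k$ with $k=(q\vee2)/2$. $\mathcal{QED}$.

This gives Nemirovski's inequality for an arbitrary function of independent variables. Recall $L=2\ln(2p)+(q\vee2)$.

**Theorem 2.4.** *Let $1\le q<\infty$. Let $f$ be a function of independent variables $\{\epsilon_j\}$, with values in the symmetric $p\times p$ matrices and $\|f\|_q<\infty$. Then*
$$
\|f-\mathbb Ef\|_q\le\pi\sqrt L\,\Big\|\,\Big|\sum_j(\nabla_jf)^2\Big|^{1/2}\Big\|_q. \tag{2.8}
$$
*If the $x_t$ are such matrices and satisfy Assumption 1, then*
$$
\|S_n\|_q\le\pi\sqrt L\sum_{m\in\mathbb Z}\Big\|\,\Big|\sum_{t=1}^n\Delta_t(m)^2\Big|^{1/2}\Big\|_q. \tag{2.9}
$$
*For diagonal matrices and a causal sequence, (2.9) is (1.4).*

**Proof.** Let $F:=\operatorname{diag}(f,-f)$. Then $|f-Mf|=\lambda_{\max}(F-MF)$ and
$$
\Big|\sum_j(\nabla_jF)_+^2\Big|\le\Big|\sum_j(\nabla_jf)^2\Big|.
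$$
Apply (2.6) to $F$, and move the convex function $\lambda_{\max}$ inside both averages. The array $\{\nabla_j^\sigma F\}_j$ is independent of $\sigma$ and has the law of $\{\nabla_jF\}_j$. We may therefore apply (2.7) conditionally on this array, with $d=2p$. The Minkowski and Jensen inequalities then give
$$
\|f-Mf\|_q\le\frac\pi2\sqrt L\,\Big\|\,\Big|\sum_j(\nabla_jf)^2\Big|^{1/2}\Big\|_q.
$$
Together with (2.2), this proves (2.8).

For (2.9), note that $\nabla_jS_n=\sum_m\Delta_{j+m}(m)$, where terms with $j+m\notin\{1,\dots,n\}$ are zero. The map $\{A_j\}\mapsto|\sum_jA_j^2|^{1/2}$ is a norm, being the operator norm of the stacked matrices. Apply its triangle inequality over $m$. $\mathcal{QED}$.

**Remark 2.3.** For $q=1$ only a first moment appears on either side. The order $\sqrt{\ln p}$ is already necessary for independent random signs.

The dimension can be replaced by the entropy of the random set of differences. For a finite set $\mathcal B$ of square summable vectors, put $D:=\max_{b\in\mathcal B}|b|_2$. Let $N(\delta)$ be the least number of closed Euclidean $\delta$-balls centered in $\mathcal B$ that cover $\mathcal B$. Define
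$$
\mathcal J(\mathcal B):=\int_0^D\sqrt{\ln(2N(\delta))\,\ln(eD/\delta)}\;d\delta .
$$
Set $\mathcal J(\mathcal B):=\infty$ if some vector is not square summable.

**Theorem 2.5.** *a. For integrable real functions $f_1,\dots,f_p$ of independent variables,*
$$
\mathbb E\max_i|f_i-\mathbb Ef_i|\le K\,\mathbb E\,\mathcal J\big(\{(\nabla_jf_i)_j:i\le p\}\big).
$$

*b. If $x_t\in\mathbb R^p$ satisfies Assumption 1 with $q=1$, then*
$$
\mathbb E\max_i|S_{i,n}|\le K\sum_{m\in\mathbb Z}\mathbb E\,\mathcal J\big(\{(\Delta_{i,t}(m))_{t=1}^n:i\le p\}\big).
$$
*The constant $K$ does not depend on $p$.*

### 2.3 Coordinatewise variances

The random sums of squares in (1.4) can be replaced by their means, at the price of an envelope term. For $x_t\in\mathbb R^p$ define
$$
\tau(m):=\max_i\Big(\frac1n\sum_{t=1}^n\mathbb E\Delta_{i,t}(m)^2\Big)^{1/2},\qquad
\omega_s(m):=\max_t\Big\|\max_i|\Delta_{i,t}(m)|\Big\|_s.
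$$

**Proposition 2.6.** *Let $x_t\in\mathbb R^p$ be causal and satisfy Assumption 1 with $q\ge2$. For any $s\in[q,\infty]$,*
$$
\Big\|\max_i|\bar x_{i,n}|\Big\|_q\le\pi\sqrt{\frac Ln}\sum_{m\ge0}\tau(m)+\frac{12\pi L}{n^{1-1/s}}\sum_{m\ge0}(2m+1)\,\omega_s(m). \tag{2.10}
$$

**Remark 2.4.** This is a dependent counterpart of Lemma 8 in Chernozhukov, Chetverikov and Kato (2015), with the same powers of $\ln p$. The Nagaev inequality of Zhang and Wu (2017, Theorem 6.2) allows slower decay of $\omega_s(m)$, but has $(\ln p)^{3/2}$ in the corresponding second term.

**Remark 2.5.** Some joint control of the coordinates is necessary. Let $x_{i,t}=\epsilon_{i,0}$ for all $t$, where the $\epsilon_{i,0}$ are independent, equal to $\pm1$ with probability $1/(2p)$ each and zero otherwise. For any $a\ge0$ and $p\ge n^{q(a+1)}$,
$$
\max_i\sum_{m\ge1}m^a\max_t\|\Delta_{i,t}(m)\|_q\le2.
$$
Yet $\max_i|\bar x_{i,n}|=1$ with probability at least $1-1/e$. Thus boundedness and polynomial decay of the coordinatewise coefficients of a fixed order do not give a bound in $\ln p$.

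## 3 Examples

All sequences in this section are causal.

### 3.1 High dimensional means

For $1\le q\le2$, (1.4) gives
$$
\Big\|\max_i|\bar x_{i,n}|\Big\|_q\le K\frac{\sqrt{\ln(2p)}}{n^{1-1/q}}\sum_{m\ge0}\omega_q(m).
$$
For $q\ge2$ the same holds with $K_q$ in place of $K$ and denominator $\sqrt n$. These coarse consequences discard the position of the maximum.

To see what that position gains, suppose the differences are sub-exponential: $\max_{i,t}\|\Delta_{i,t}(m)\|_k\le k\theta(m)$ for all $k\ge2$, with $\Theta:=\sum_m(m+1)\theta(m)<\infty$. The coarse bound is then of order $(\ln p)^{3/2}/\sqrt n$. Instead, take $s=q\vee\ln(np)$ in (2.10), so that $n^{1/s}\omega_s(m)\le es\,\theta(m)$. For $q\ge2$ we obtain
$$
\Big\|\max_i|\bar x_{i,n}|\Big\|_q\le K_q\Theta\Big\{\sqrt{\frac{\ln(2p)}n}+\frac{\ln(2p)\ln(2np)}n\Big\}.
$$
The leading term is the one for independent data, although the memory may decay only polynomially.

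### 3.2 Data-dependent weights in any norm

Let $z_t$ be a Banach-valued function of $\epsilon_t$ alone, with $\|z_t\|_q<\infty$. Let $x_t=b_tz_t$, where the scalar $b_t$ is a function of $(\epsilon_t,\epsilon_{t-1},\dots)$. Assume that $|b_t|\le1$ and $|\nabla_{t-m}b_t|\le\theta(m)$ almost surely. For example, $b_t$ may be a bounded volatility or sampling weight that reacts to past values of $z$.

Put $\rho:=\|\sum_tr_tz_t\|_q$. For $m\ge1$ we have $\Delta_t(m)=(\nabla_{t-m}b_t)z_t$, so contraction gives $R_q(m)\le\theta(m)\rho$. Likewise $R_q(0)\le2\rho$. By (1.3),
$$
\Big\|\sum_{t=1}^n(b_tz_t-\mathbb Eb_tz_t)\Big\|_q\le6\Big\{2\ln2+\sum_{m\ge1}\theta(m)\ln(m+2)\Big\}\Big\|\sum_{t=1}^nr_tz_t\Big\|_q.
$$
When the series converges, every Rademacher bound for the independent sequence $\{z_t\}$ transfers to the weighted sum. No smoothness, type or entropy condition is placed on the norm.

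### 3.3 Vapnik–Chervonenkis classes

Let $z_t=g_t(\epsilon_t,\epsilon_{t-1},\dots)$ take values in a Polish space, and let $z_t'(m)$ be its version with $\epsilon_{t-m}$ replaced. Put $\kappa(m):=\max_t\mathbb P(z_t\ne z_t'(m))$. Let $\mathcal F$ be a countable class of indicator functions with VC dimension at most $V$, where $V\ge1$.

Apply Theorem 2.5.b to a finite subclass. At lag $m$, only the $n_m:=\#\{t:z_t\ne z_t'(m)\}$ altered observations contribute, so $D\le\sqrt{n_m}$. Haussler's (1995) theorem bounds the $\mathcal L_2(Q)$ covering numbers of $\mathcal F$ at radius $\delta\le1$ by $(K/\delta)^{KV}$, for every probability measure $Q$. Take $Q$ uniform on the $2n_m$ points involved. This gives $N(\delta)\le(K\sqrt{n_m}/\delta)^{KV}$ for $\delta\le\sqrt{n_m}$, and hence $\mathcal J\le K\sqrt{Vn_m}$.

Since $\mathbb En_m\le n\kappa(m)$, monotone convergence over finite subclasses yields
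$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\{f(z_t)-\mathbb Ef(z_t)\}\Big|\le K\sqrt{\frac Vn}\sum_{m\ge0}\sqrt{\kappa(m)}.
$$
This is the classical rate with no logarithmic loss. The series is the one that arises when Wu's (2005) inequality is applied to a single bounded function. The example is informative only when the coupling is exact with high probability.

## 4 Conclusion

Symmetrization remains available for functions of independent innovations when it is applied to the coupled differences. With Rademacher multipliers it holds in every separable Banach space, at the optimal cost of a logarithm of the lag. With skewed multipliers it gives Nemirovski's inequality and an entropy bound with no such cost. We do not prove a reverse inequality, and we do not know whether the factor $\ln(eD/\delta)$ in Theorem 2.5 is necessary.

## 5 Appendix: technical proofs

**Proof of Proposition 2.2.** Let the $\epsilon_j$ be iid signs, let $N$ be large, and take $n=N$. Index the $p=2^N$ coordinates by $z\in\{-1,1\}^N$. Let $d_s(z)$ be the Hamming distance between $z$ and the window $(\epsilon_{s-N+1},\dots,\epsilon_s)$. Define
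$$
\phi(d):=\Big\{\ln\frac N{8(d\vee\sqrt N)}\Big\}_+,\qquad x_{z,t}:=\frac1N\sum_{s=t-N+1}^t\phi(d_s(z)).
$$
This sequence has the required form, and $R_q(m)=0$ for $m\ge2N$. Moreover,
$$
|\phi(d+1)-\phi(d)|\le N^{-1/2},\qquad d\,|\phi(d+1)-\phi(d-1)|\le3\quad(d\ge1). \tag{5.1}
$$

*Step 1: the sum is large.* For each fixed $z$,
$$
\mathbb E\sum_tx_{z,t}\le N\phi(0)\,\mathbb P\{\mathrm{Bin}(N,1/2)<N/8\}=o(1).
$$
Now let $z$ be the window ending at $s=1$. That window enters each of $x_1,\dots,x_N$, so $\sum_tx_{z,t}\ge\phi(0)$. Hence, surely,
$$
|S_N|\ge\tfrac12\ln N-K.
$$

*Step 2: the Rademacher averages are small.* Fewer than $2N$ windows are involved. The distance between any two of them is $\mathrm{Bin}(N,1/2)$, because the products $\epsilon_j\epsilon_{j+h}$ are iid signs for fixed $h\ne0$. Let $\mathcal G$ be the event that all these distances exceed $N/3$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le4N^2e^{-N/18}$.

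On $\mathcal G$, each $z$ has at most one window $s$ with $d:=d_s(z)<N/8+1$. The other windows contribute nothing to $\Delta_{z,t}(m)$.

Put $\zeta_j:=\mathcal I_{\epsilon_j\ne\epsilon_j'}$. For a position $j$ in window $s$,
$$
\nabla_j\phi(d_s(z))=
\begin{cases}
\zeta_j\{\phi(d)-\phi(d+1)\}&\text{where the window agrees with }z,\\
\zeta_j\{\phi(d)-\phi(d-1)\}&\text{at the }d\text{ other positions.}
\end{cases}
$$
For fixed $s$ and $m$, the contributing times $t$ form an interval. So on $\mathcal G$, (5.1) gives
$$
\max_z\Big|\sum_tr_t\Delta_{z,t}(m)\Big|\le\frac1N\Big\{\frac2{\sqrt N}\max_{k\le N}\Big|\sum_{t=1}^kr_t\zeta_{t-m}\Big|+3\Big\}.
$$
Off $\mathcal G$ the left side is at most $N\ln N$. The Lévy and Khintchine inequalities now give $R_q(m)\le K_q/N$.

The two steps and the hypothesis imply $\frac12\ln N-K\le2K_qv(2N)$ for all large $N$. Since $v$ is nondecreasing, the claim follows. $\mathcal{QED}$.

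**Proof of Theorem 2.5.** *Step 1: chaining.* Let $\mathcal B$ be a finite set with radius $D$ and covering numbers $N(\delta)$. Define
$$
\mathcal B^+:=\big\{\{(\pm b_j)_+\}_{j\in J}:b\in\mathcal B\big\},
$$
where the same sign is used in all coordinates. We claim that
$$
\int\mathbb E_u\max_{b\in\mathcal B^+}\sum_{j\in J}\eta_jb_j\;\mu(du)\le K\mathcal J(\mathcal B). \tag{5.2}
$$

Put $\delta_k:=2^{-k}D$ and $H_k:=\ln(2N(\delta_k))$. Positive parts and coordinate projections are contractions. Hence $\mathcal B^+$ contains a $\delta_k$-net $\mathcal B_k$ with at most $e^{H_k}$ points. Let $P_kb$ be a point of $\mathcal B_k$ nearest to $b$.

The intervals $U_k:=(4^{-k}/2,\;2\cdot4^{-k}]$, $k\ge1$, partition $(0,1/2]$, and $\mu(U_k)\le K2^{-k}$. For $u\in U_k$ write
$$
b=P_kb+\sum_{l>k}(P_lb-P_{l-1}b).
$$
The vectors in $\mathcal B_k$ are nonnegative. So Lemma 2.3.b and the usual exponential bound for a maximum give
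$$
\mathbb E_u\max_{b\in\mathcal B_k}\sum_j\eta_jb_j\le D\sqrt{2H_k}.
$$

The increments may have either sign. For them we use the inequality of Kearns and Saul, proved in Berend and Kontorovich (2013):
$$
\mathbb E_ue^{\theta(\sigma_j-u)}\le\exp\Big\{\frac{\theta^2(1-2u)}{4\ln((1-u)/u)}\Big\}\qquad(\theta\in\mathbb R,\ 0<u<\tfrac12).
$$
For $u\in U_k$, it shows that $\eta_j$ is sub-Gaussian with variance proxy at most $K4^k/k$. At level $l$ there are at most $e^{2H_l}$ increments, each of length at most $3\delta_l$. Their expected maximum is therefore at most $K2^kk^{-1/2}\delta_l\sqrt{H_l}$.

The left side of (5.2) is thus bounded by
$$
K\sum_{k\ge1}\Big\{\delta_k\sqrt{H_k}+k^{-1/2}\sum_{l>k}\delta_l\sqrt{H_l}\Big\}\le K\sum_{l\ge1}\delta_l\sqrt{lH_l}\le K\mathcal J(\mathcal B).
$$

*Step 2: application.* For (a), apply (2.6) to the $2p$ functions $\pm f_i$ and move the maximum inside both averages. The differences are independent of $\sigma$, so (5.2) applies conditionally on them. Conclude with (2.2).

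For (b), apply (2.6) to each $\pm x_{i,t}$ separately, sum over $t$, and group the terms by lag:
$$
\max_i|S_{i,n}-MS_{i,n}|\le\sum_m\int\mathbb E_u\max_{i,\pm}\sum_{t:\,t-m\in J}\eta_{t-m}\big(\pm\Delta_{i,t}^\sigma(m)\big)_+\,\mu(du).
$$
Take expectations, and apply (5.2) at each lag conditionally on the differences. Conclude again with (2.2). $\mathcal{QED}$.

**Proof of Proposition 2.6.** *Step 1: a one-sided inequality.* Let $q\ge2$, and let $f_1,\dots,f_p\in\mathcal L_q$ be real functions of independent variables. Put
$$
G(f):=\max_i\Big\{\sum_j(\nabla_jf_i)_+^2\Big\}^{1/2}.
$$
We show that
$$
\Big\|\max_i(f_i-\mathbb Ef_i)_+\Big\|_q\le6\sqrt L\,\|G(f)\|_q. \tag{5.3}
$$

Let $Tf:=\mathbb E[Mf\mid\epsilon]$. Lemma 2.3 for diagonal matrices, followed by Jensen's inequality, gives
$$
\Big\|\max_i(f_i-Tf_i)_+\Big\|_q\le\frac\pi2\sqrt L\,\|G_J(f)\|_q, \tag{5.4}
$$
where $G_J$ restricts the sum in $G$ to $j\in J$.

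The operator $T^k$ averages over configurations in which each coordinate in $J$ is kept with probability $2^{-k}$ and otherwise redrawn. Let $\tilde\epsilon$ be such a configuration, built from fresh randomness. For $j\in J$,
$$
\nabla_jT^kf_i=\mathbb E\big[\mathcal I_{j\text{ is kept}}\,\nabla_jf_i(\tilde\epsilon,\epsilon')\mid\epsilon,\epsilon'\big].
$$
By the Cauchy–Schwarz inequality,
$$
G_J(T^kf)^2\le2^{-k}\,\mathbb E\big[G_J(f)^2(\tilde\epsilon,\epsilon')\mid\epsilon,\epsilon'\big].
$$
The pair $(\tilde\epsilon,\epsilon')$ has the law of $(\epsilon,\epsilon')$ and $q\ge2$. Hence $\|G_J(T^kf)\|_q\le2^{-k/2}\|G(f)\|_q$.

Now $f-\mathbb E_Jf=\sum_{k\ge0}(T^kf-T^{k+1}f)$. Apply (5.4) to each term and use $(\pi/2)/(1-2^{-1/2})<6$. Letting $J\uparrow\mathbb Z$ proves (5.3).

*Step 2: the sums of squares.* Fix $m$, and put $b_{i,t}:=\Delta_{i,t}(m)$ and $f_i:=(\sum_tb_{i,t}^2)^{1/2}$. These are functions of the independent pairs $(\epsilon_j,\epsilon_j')$, and $\mathbb Ef_i\le\sqrt n\,\tau(m)$. A superscript $(j)$ will mean that pair $j$ has been replaced by an independent copy.

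Let $c_{i,t}:=b_{i,t}/f_i$, with $0/0:=0$. The Cauchy–Schwarz inequality gives
$$
(f_i-f_i^{(j)})_+\le\sum_t|c_{i,t}|\,\big|b_{i,t}-b_{i,t}^{(j)}\big|.
$$
Group the terms by $l=t-j$, and use Minkowski's inequality in $j$ together with $\sum_tc_{i,t}^2\le1$. Then
$$
G(f)\le\sum_{l\ge0}\max_{i,t}\big|b_{i,t}-b_{i,t}^{(t-l)}\big|.
$$

For fixed $t$, the vector $b_t-b_t^{(t-l)}$ is a difference of two vectors distributed as $\Delta_t(m)$. If $l\ne m$, its four terms can also be regrouped as a difference of two vectors distributed as $\Delta_t(l)$. Its $\mathcal L_s$-norm is therefore at most $2\{\omega_s(m)\wedge\omega_s(l)\}$. The maximum over $t$ costs at most a factor $n^{1/s}$. By (5.3),
$$
\Big\|\max_if_i\Big\|_q\le\sqrt n\,\tau(m)+12\sqrt L\,n^{1/s}\sum_{l\ge0}\{\omega_s(m)\wedge\omega_s(l)\}.
$$
Insert this in (1.4). Since
$$
\sum_{m,l\ge0}\{\omega_s(m)\wedge\omega_s(l)\}\le\sum_{m,l\ge0}\omega_s(m\vee l)=\sum_{m\ge0}(2m+1)\,\omega_s(m),
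$$
we obtain (2.10). $\mathcal{QED}$.
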